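# Classical learners of quantum functions must memorize their data

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum advantages in identifying a labeling function have required a restricted hypothesis class, because a classical learner can always return the quantum learner's circuit with the training set hardwired. We ask whether a classical learner can return anything shorter, and show that in general it cannot. We give a class of two quantum functions for which a quantum learner outputs one bit, while every efficient classical learner with error $\epsilon$ needs $\Omega(\epsilon^{-1}\log n)$ bits, unless $\mathsf{PromiseBQP}\subseteq\mathsf{SZK/poly}$. This holds for every hypothesis class, including classes that cannot be evaluated efficiently. For an observable with $d$ parameters, the gap is $O(d\log(1/\epsilon))$ against $\Omega(d\epsilon^{-2}\log n)$. Under an exponential hardness assumption, hardwiring the data is optimal up to a constant factor. The results follow from a general theorem: when data are encoded by a function outside $\mathsf{SZK/poly}$, a short classical summary is no more informative than a small subsample.

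## 1 Introduction

A quantum advantage in supervised learning can come from two places. It may be classically hard to *evaluate* the labeling function, or classically hard to *identify* it from data. Molteni, Marshall and Dunjko [1] gave the first identification advantages for general quantum functions. They require the learner to output a member of the concept class, and to satisfy further conditions on datasets outside the PAC promise.

The restriction on the output goes back to an observation of Gyurik and Dunjko [2]. Without it, a classical learner can output the hypothesis "run the quantum learner on this training set". Unrestricted identification is therefore classically easy whenever it is quantumly easy. The same observation confines recent identification separations in generative modeling to proper learning [3].

However, this classical learner has only copied its input. Its hypothesis grows with the training set, even when the target has a one-bit description. This suggests a question:

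> *If any hypothesis class is allowed, can a classical learner do better than store its data?*

A useful summary need not require evaluating anything. Indeed, for a standard cryptographic function, a classical learner can compress its data without being able to label a new point (Appendix E). We show that this fails for every function that is hard for statistical zero knowledge with advice. Our contributions are the following.

1. We prove that an efficiently computed $\ell$-bit summary of data encoded by a function of hardness $s$ is worth at most $O(\ell/\log s)$ decoded examples (Theorem 1).
2. We give a class of $2^d$ quantum functions for which quantum learners output $d$ bits and classical learners need $\Omega((d/\epsilon)\log s)$ bits (Theorem 2). The assumption is worst-case, and the learner only has to satisfy the PAC condition. For exponentially hard functions the bound matches the size of the training set.
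3. We prove a separation under the uniform distribution from an average-case assumption (Theorem 3).
4. We prove the bound $\Omega((d/\epsilon^2)\log s)$ for learning an observable from single-shot measurements (Theorem 4).

All the lower bounds also apply to the information that the hypothesis retains about the training set. They do not weaken when the learner receives polynomially more examples.

The proof combines ideas from instance compression, especially Drucker's [4], with the partition method of Göös, Pitassi and Watson [5]. Appendix A describes what we take from these works.

## 2 Preliminaries

Logarithms are in base 2, and $h_2$ is the binary entropy. The size of a circuit counts its inputs, random bits, gates and outputs. A *quantum function* is a possibly partial function $f:\{0,1\}^*\to\{0,1\}$ whose associated promise problem is in $\mathsf{PromiseBQP}$. Input distributions are always supported where the concepts are defined.

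### 2.1 Definition of the identification task

Under an input distribution $\mathcal D$, the distance between Boolean functions is their probability of disagreement. The distance between real-valued functions is the $L^2(\mathcal D)$ distance.

**Definition 1 (Identification task, unrestricted case).** Let $\mathcal F=\{f^\alpha\}$ be a concept class. A learner receives a training set $T$ of independent labeled examples and outputs a string $\sigma\in\{0,1\}^\ell$. It *$\epsilon$-identifies* $\mathcal F$ under $\mathcal D$ if there is a map $\sigma\mapsto h_\sigma$ such that, for every target $f^\alpha$, the function $h_\sigma$ is within distance $\epsilon$ of $f^\alpha$ with probability at least $2/3$.

The map $\sigma\mapsto h_\sigma$ is arbitrary. It need not be efficient, and it may depend on $\epsilon$, $\mathcal D$ and the learner. A *classical learner of size $t$* is a randomized Boolean circuit of size at most $t$.

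**Definition 2 (Memorization, after [6, 7]).** The memorization of a learner is $\mathrm{mem}=\max_\alpha I(\sigma;T)$, where $T$ is drawn with the fixed target $f^\alpha$.

Since the target is fixed, this quantity does not count information about the concept. Clearly $\mathrm{mem}\le\ell$.

### 2.2 Definition of hard quantum functions

**Definition 3 (Hard pair).** An *entropy test* of size $s$ is a function
$$\Phi(u)=H(C(u,r))-H(C'(u,r')),$$
where $C,C'$ are Boolean circuits of total size at most $s$, and the entropies are over uniform strings $r,r'$. Two distributions $Q_0,Q_1$ on $\{0,1\}^n$ form an *$s$-hard pair* if every such test satisfies
$$|\mathbb E_{Q_1}\Phi-\mathbb E_{Q_0}\Phi|\le 1/s.$$

A function $f$ is *$s$-hard at length $n$* if there is such a pair with $Q_b$ supported on $f^{-1}(b)$. It is *uniformly $s$-hard* if it is total and balanced on $\{0,1\}^n$, and the uniform distributions on its two preimages form such a pair.

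**Proposition 1 (Existence of hard quantum functions).**

(a) If $\mathsf{PromiseBQP}\not\subseteq\mathsf{SZK/poly}$, then some quantum function is, for every $k$, $n^k$-hard at infinitely many lengths $n$. It can be taken total if $\mathsf{BQP}\not\subseteq\mathsf{SZK/poly}$.

(b) If $f$ requires nondeterministic circuits of size $2^{\Omega(n)}$, then it is $2^{\Omega(n)}$-hard.

(c) Suppose there are $\mathcal L\in\mathsf{BQP}$ and a polynomial $p$ such that no polynomial-size family of SAT-oracle circuits decides $\mathcal L$ on a $1-1/p(n)$ fraction of inputs at all large lengths. Then some quantum function is, for every $k$, uniformly $n^k$-hard at infinitely many lengths.

The proof uses standard tools and is in Appendix B. The assumption in (a) follows from $\mathsf{BQP}\not\subseteq\mathsf{NP/poly}$.

## 3 Hardness result for classical summaries of data

Consider a parameter $\theta$, a public string $W$, and hidden bits $Z\in\{0,1\}^N$, with some joint distribution. Each hidden bit is encoded by an independent sample $U_j\sim Q_{Z_j}$. A classical algorithm sees the encoded data and outputs $\sigma=\mathcal A(W,U)$. Define
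$$\Lambda=I(\sigma;U\mid W,Z).$$
This is the information that $\sigma$ retains about the encodings beyond the bits they encode. It is at most the length of $\sigma$.

**Theorem 1 (Classical summaries are no better than subsamples).** There is a constant $t_0$ such that the following holds for $t\ge t_0$. Suppose $(\theta,W,Z)$ is sampled by a circuit of size at most $t$, and $\mathcal A$ has size at most $t$. Suppose $(Q_0,Q_1)$ is $s$-hard with $s\ge t^{50}$. Then there is a random set $J\subseteq[N]$, independent of $(\theta,Z)$ given $W$, with
$$\mathbb E|J|\le\frac{5(\Lambda+2)}{\log s},\qquad I(\theta;\sigma\mid W)\le I(\theta;Z_J\mid W,J)+\frac1t .$$

*Proof sketch.* The full proof is in Appendix C. For each position, draw a pool of about $\sqrt s$ encodings in advance, and let $U_j$ be a random member with the right hidden bit. Given the pools, the whole experiment is classically samplable, so the information in $\sigma$ about $\theta$ is an entropy test of the pools. By hardness, we may replace the pools by strings unrelated to the hidden bits. The algorithm then sees only pointers into a random table that it does not know. Conveying a hidden bit requires nearly specifying its pointer, which costs $\Omega(\log s)$ bits. ∎

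For independent examples, we obtain a computational analogue of a strong data processing inequality.

**Corollary 1.** In Theorem 1, suppose $(W,Z)$ consists of examples $(w_k,z_k)$ that are i.i.d. given $\theta$, and that the law of $w_k$ does not depend on $\theta$. Suppose there are distributions $R_w$ such that
$$D_{\rm KL}\big(\mathrm{law}(z_k\mid\theta,w_k=w)\,\big\|\,R_w\big)\le\kappa\quad\text{for all }\theta,w.$$
Then
$$I(\theta;\sigma)\le\frac{5\kappa(\Lambda+2)}{\log s}+\frac1t .$$

*Proof.* Since $W$ is independent of $\theta$, we have $I(\theta;\sigma)\le I(\theta;\sigma\mid W)$. Fix $W$ and $J$. The set $J$ touches at most $|J|$ examples. Their mutual information with $\theta$ is at most the expected divergence of their conditional law from the product of the $R_{w_k}$. This is at most $\kappa|J|$. ∎

## 4 Hardness results for the unrestricted identification problem

In Theorems 2–4, $f$ is a quantum function and $c,C>0$ are absolute constants. The parameters satisfy
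$$\epsilon\le 1/40,\qquad t\ge\max(n,d,1/\epsilon),\qquad s\ge t^C.$$

Our first class $\mathcal F_d$ has inputs $(i,u,v)\in[d]\times\{0,1\}^n\times\{0,1\}^n$ and concepts
$$f^\alpha(i,u,v)=f(u)\oplus\alpha_i f(v),\qquad\alpha\in\{0,1\}^d .$$

**Theorem 2 (Hardness of short identification).** Under every distribution, $\mathcal F_d$ is efficiently $\epsilon$-identified by a quantum learner with $\ell=d$, and by a classical learner with $\ell=O((n+\log d)d/\epsilon)$.

If $f$ is $s$-hard at length $n$, there is a distribution under which every classical learner of size $t$ that $\epsilon$-identifies $\mathcal F_d$ satisfies
$$\ell\ \ge\ \mathrm{mem}\ \ge\ c\,\frac d\epsilon\,\log s .$$

*Proof sketch.* Make $f(u)$ uniform, so that the labels alone reveal nothing, and let $f(v)=1$ with probability $\Theta(\epsilon)$. A decoded example then carries $O(\epsilon)$ bits about $\alpha$, while identification requires $\Omega(d)$ bits. Apply Corollary 1. Appendix D contains the full proofs of Theorems 2–4. ∎

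Combining Theorem 2 with Proposition 1 answers our question.

**Corollary 2 (Optimality of hardwiring).** Let $d$ and $1/\epsilon\ge40$ be polynomially bounded in $n$. Consider polynomial-time classical learners that $\epsilon$-identify $\mathcal F_d$ under every distribution.

1. If $\mathsf{PromiseBQP}\not\subseteq\mathsf{SZK/poly}$, there is a quantum function $f$ for which no such learner has $\ell=O((d/\epsilon)\log n)$.
2. If $f$ requires nondeterministic circuits of size $2^{\Omega(n)}$, the optimal length is $\Theta(nd/\epsilon)$. It is attained by outputting the training set.

For $d=1$ the class has just two concepts. Taking $1/\epsilon$ to be a large polynomial, part 1 excludes classical hypotheses of length $\mathrm{poly}(n)\,\epsilon^{-0.99}$. In particular, it excludes efficient classical proper learning, with no additional conditions on the learner.

The hard distribution in Theorem 2 depends on $\epsilon$ and need not be efficiently samplable. An average-case assumption removes both features. For $x=(u_0,\dots,u_n)\in(\{0,1\}^n)^{n+1}$, let $j(x)$ be the first $j\ge1$ with $f(u_j)=1$, or $0$ if there is none. The class $\mathcal F_{\rm list}$ consists of
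$$f^\alpha(x)=f(u_0)\oplus\alpha_{j(x)},\qquad \alpha\in\{0,1\}^n,\quad\alpha_0:=0 .$$

**Theorem 3 (Uniform distribution).** Let $f$ be uniformly $s$-hard at length $n$, and let $\epsilon\ge2^{-n}$. Under the uniform distribution, an efficient quantum learner $\epsilon$-identifies $\mathcal F_{\rm list}$ with $\ell=\lceil\log(1/\epsilon)\rceil$. Every classical learner of size $t$ that $\epsilon$-identifies it satisfies
$$\ell\ge\mathrm{mem}\ge \frac c\epsilon\log s .$$

## 5 Hardness result for learning observables

We now turn to learning an unknown observable [8], which is the main application in [1]. For $\alpha\in[-1,1]^d$, let
$$\rho(i,u)=|i\rangle\langle i|\otimes|f(u)\rangle\langle f(u)|,\qquad O(\alpha)=\sum_{i=1}^d\alpha_i\,|i\rangle\langle i|\otimes\mathrm{diag}(1,-1).$$
The class $\mathcal F_{\rm obs}$ consists of the functions
$$f^\alpha(i,u)=\mathrm{Tr}[\rho(i,u)O(\alpha)]=\alpha_i(-1)^{f(u)}.$$
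Each label is a single outcome $y=\pm1$ of the measurement $(\mathbb 1\pm O(\alpha))/2$.

**Theorem 4 (Learning observables).** Under every distribution, $\mathcal F_{\rm obs}$ is efficiently $\epsilon$-identified by a quantum learner with $\ell=O(d\log(1/\epsilon))$, and by a classical learner with $\ell=O((n+\log d)d/\epsilon^2)$.

If $f$ is $s$-hard at length $n$, there is a distribution under which every classical learner of size $t$ that $\epsilon$-identifies $\mathcal F_{\rm obs}$ satisfies
$$\ell\ge\mathrm{mem}\ge c\,\frac d{\epsilon^2}\,\log s .$$
If $f$ is uniformly $s$-hard and $d$ is a power of two, this distribution is uniform.

For $d=1$, the data have the one-number sufficient statistic $\sum_k y_k(-1)^{f(u_k)}$, which a quantum computer can calculate. A classical computer cannot even write a short string from which an unbounded reader could estimate it.

## 6 Discussion

Hardwiring shows that unrestricted identification admits no superpolynomial separation in running time. Our results show that a separation remains in the length of the hypothesis. They also constrain experiments that collect classical data now for analysis on a future quantum computer. In general, efficient preprocessing cannot reduce the storage below $\Omega(\log s)$ bits per statistically necessary example.

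The bounds have the optimal dependence on $d$ and $\epsilon$ in the polynomial regime. The factor $\log s$ cannot be replaced by $n$ under the worst-case assumption alone: a hard function may ignore most of its input, and the learner can then discard those bits. Tightness in $n$ uses the much stronger assumption of Proposition 1(b). Under assumptions (a) and (c), the lower bounds hold at infinitely many lengths.

Our concept classes are built from an arbitrary hard quantum function. We do not claim the same bounds for any particular physical model. We also leave open whether $\mathsf{PromiseBQP}\subseteq\mathsf{SZK/poly}$ would give short classical hypotheses for these classes.

## Appendix A. Related works

### A.1 Previous results on hardness of identification

The identification separations in [1–3] fix the hypothesis class. The main theorem of [1] assumes that $\mathsf{BQP}$ is hard on average for $\mathsf{BPP}^{\mathsf{NP}^{\mathsf{NP}^{\mathsf{NP}}}}$. Our main assumption is worst-case and concerns $\mathsf{SZK}$, but it is non-uniform, so the two are formally incomparable. Its uniform analogue holds relative to an oracle [19]. Assumption (c) is a fixed-error version of one used in [3].

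### A.2 Previous results on instance compression

The closest technical result is Drucker's [4], later simplified by Dell [9]. It shows that sufficiently strong compression of the AND or OR of many instances places a problem in non-uniform $\mathsf{SZK}$. Extensions to reductions that lose information appear in [10, 11]. Incompressibility from hardness against nondeterministic circuits is studied in [12]. We take from this literature the use of solved instances as advice, the minimax argument, and the connection to $\mathsf{SZK}$.

Drucker's method is based on sensitivity to one of many inputs. Its natural scale for our two-concept problem is $1/\epsilon$. A direct embedding of AND into mean estimation also reaches only $1/\epsilon$. Theorem 1 instead compares a summary with a subsample for every samplable experiment. This gives the $1/\epsilon^2$ rate, the factor $d$, and the factor $\log s$ at constant failure probability.

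Lemmas 1 and 2 below are one-way, mutual-information versions of the lifting argument of [5], which builds on [13]. The new step is to transfer that argument from a random table to an arbitrary function outside $\mathsf{SZK/poly}$.

### A.3 Previous results on memorization

The bounds in [6, 7] are information-theoretic, so they bind quantum learners equally. They concern scarce data, and those in [7] decay as the sample grows. Our bounds are computational and persist at every polynomial sample size. Related storage bounds for specially designed encryption schemes appear in [14, 15].

## Appendix B. Tools from complexity theory and proof of Proposition 1

We use three published results.

* **Entropy Difference [16].** Given two circuits whose output entropies differ by at least 1, the task is to decide which entropy is larger. This problem is $\mathsf{SZK}$-complete and lies in $\mathsf{AM}$, so it has polynomial-size nondeterministic circuits. We write $\mathsf{SZK/poly}$ for the promise problems that many-one reduce to it by polynomial-size circuits.
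* **Approximate counting [17].** The probability of a given output of a size-$s$ circuit can be estimated within a factor $1\pm\eta$, with failure probability $\delta$, in randomized time $\mathrm{poly}(s,1/\eta,\log(1/\delta))$ with a SAT oracle.
* **XOR lemma [18].** Suppose every circuit of size $S$ errs on a $\delta$ fraction of the inputs of an $n$-bit Boolean function. Then no circuit of size $S\,(\eta\delta/nk)^{O(1)}$ predicts the XOR of $k$ independent copies with probability above $\frac12+(1-\delta)^k+\eta$. This also holds for circuits with oracle gates.

*Proof of (a) and (b).* Suppose $f$ is not $s$-hard at length $n$, where $s\ge n$. We construct a reduction of size $s^{O(1)}$ from $f$ at this length to Entropy Difference. We may assume that $f$ takes both values.

Consider the finite zero-sum game in which one player chooses $(u_0,u_1)\in f^{-1}(0)\times f^{-1}(1)$ and the other chooses an entropy test $\Phi$ of size $s$. The payoff is $\Phi(u_1)-\Phi(u_0)$. Tests are closed under negation, so every mixed strategy of the first player has a reply with payoff above $1/s$. By the minimax theorem, some distribution over tests satisfies
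$$\mathbb E_\Phi[\Phi(u_1)-\Phi(u_0)]\ge1/s\quad\text{for all such }u_0,u_1 .$$

Draw $R=32s^4(n+2)$ tests from it. Each takes values in $[-s,s]$. By Hoeffding's inequality and a union bound, some draw has its empirical mean within $1/(4s)$ of $\mathbb E_\Phi\Phi(u)$ for all $u\in\{0,1\}^n$.

The sum $\Phi^*$ of these tests is an entropy test, obtained by running their circuits with independent random bits. Its values on $f^{-1}(1)$ exceed its values on $f^{-1}(0)$ by at least $R/(2s)\ge3$. Hence, for some integer $b$ of magnitude at most $Rs$, the function $\Phi^*-b$ is at least $1$ on $f^{-1}(1)$ and at most $-1$ on $f^{-1}(0)$. Appending $|b|$ uniform bits to the appropriate circuit completes the reduction.

Thus a function that fails to be $n^k$-hard at all large lengths is in $\mathsf{SZK/poly}$, which proves (a). The reduction also gives nondeterministic circuits of size $s^{O(1)}$, which proves (b). ∎

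*Proof of (c).* We may take $p$ increasing. Put $k=np(n)$ and
$$f(u_1,\dots,u_k,b)=b\oplus\mathcal L(u_1)\oplus\dots\oplus\mathcal L(u_k),$$
with $f=0$ at other input lengths. This is a quantum function, balanced at the lengths $nk+1$. By the XOR lemma, for every polynomial $q$ there are infinitely many $n$ at which no SAT-oracle circuit of size $q(n)$ predicts $f$ with advantage $1/q(n)$.

Suppose an entropy test $\Phi$ of size $s$ separates the two uniform preimage distributions by more than $1/s$. The entropy of a circuit is the mean of $\log(1/\Pr[y])$ over its outputs $y$. Sampling and approximate counting therefore give an estimate $\tilde\Phi(u)\in[-s,s]$ with bias at most $1/(4s)$, using a SAT-oracle circuit of size $s^{O(1)}$.

Output 1 with probability $(\tilde\Phi(u)+s)/(2s)$. This rule or its negation predicts $f$ with advantage $\Omega(1/s^2)$, and its random bits can be fixed. For polynomial $s$, this is impossible at infinitely many lengths. ∎

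## Appendix C. Proofs regarding classical summaries

### C.1 Partitioning a distribution

**Lemma 1.** Let $\mu$ be a distribution on $[M]^N$, and let $\Delta=N\log M-H(\mu)$. Its support can be partitioned into cells $B_k$, with associated sets $J_k\subseteq[N]$, such that:

1. $x_{J_k}$ is constant on $B_k$;
2. $\mu(x_K=b\mid B_k)\le M^{-|K|/2}$ for all $K$ disjoint from $J_k$ and all $b$;
3. $\sum_k\mu(B_k)|J_k|\le2(\Delta+\log e)/\log M$.

*Proof.* Let $S_k$ be the part of the support not yet assigned to a cell. Choose an inclusion-maximal $J_k$ for which some $a$ satisfies
$$\mu(x_{J_k}=a\mid S_k)\ge M^{-|J_k|/2}.$$
The empty set qualifies, so a choice exists. Put $B_k=\{x\in S_k:x_{J_k}=a\}$ and continue until the support is exhausted. Property 1 is immediate. A violation of property 2 would make $J_k\cup K$ qualify, contradicting maximality.

Write $p_k=\mu(B_k)$ and $r_k=\mu(S_k)$. We have $p_k\ge r_kM^{-|J_k|/2}$ and $|B_k|\le M^{N-|J_k|}$. Therefore
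$$H(\mu)\le\sum_kp_k\Big(\log\frac1{p_k}+\log|B_k|\Big)\le N\log M-\frac{\log M}2\sum_kp_k|J_k|+\sum_kp_k\log\frac1{r_k}.$$
Since $p_k=r_k-r_{k+1}$, the last sum is at most $\int_0^1\log(1/r)\,dr=\log e$. This proves property 3. ∎

### C.2 Pointers into a random table

Let $M$ be a power of two. A *random table* $G\in\{0,1\}^{N\times M}$ has independent rows, each uniform among the strings with $M/2$ ones. Given $G$ and $Z$, the *pointers* $X_j$ are independent, with $X_j$ uniform on $\{a:G_{j,a}=Z_j\}$. For an array $g$ and $x\in[M]^N$, write $g(x)=(g_{j,x_j})_j$. Then
$$\Pr[X=x\mid G=g,Z=z]=(2/M)^N\,\mathbb 1[g(x)=z].\tag{1}$$

**Lemma 2.** Let $t\ge5$, $N\le t$ and $M\ge t^{20}$. Let $(\theta,Z)$ be independent of $G$, with $\theta$ taking at most $2^t$ values. Let $\sigma$ be obtained from $X$ by any fixed randomized map. Then there is a random set $J$, independent of $(\theta,Z)$, such that
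$$\mathbb E|J|\le\frac{2(I(\sigma;X)+\log e)}{\log M},\qquad I(\theta;\sigma\mid G)\le I(\theta;Z_J\mid J)+\frac1{2t}.$$

*Proof.* Averaging (1) over $g$ shows that $X$ is uniform and independent of $(\theta,Z)$. For each value of $\sigma$, apply Lemma 1 to the conditional law of $X$. Let $\xi$ record $\sigma$ and the cell containing $X$, and let $J$ be the set associated with that cell. Then $\xi$ is independent of $(\theta,Z)$. The average of $\Delta$ is $I(\sigma;X)$, which gives the bound on $\mathbb E|J|$.

Let $\mu_\xi$ be the law of $X$ given $\xi$, and let $a$ be the fixed value of $X_J$. By (1) and Bayes' rule,
$$\Pr[\xi,g\mid\theta,z]=\Pr[\xi]\,\Pr[g]\;2^{|J|}\,\mathbb 1[g_{j,a_j}=z_j\ \forall j\in J]\;\beta_{\xi,z}(g),\tag{2}$$
where
$$\beta_{\xi,z}(g)=2^{N-|J|}\Pr_{x\sim\mu_\xi}[g_{j,x_j}=z_j\ \forall j\notin J].$$

The factor $\beta$ depends only on the rows outside $J$, and has mean 1 over a random table. For a single row, $4\Pr[G_{j,b}=G_{j,b'}=z_j]$ equals 2 if $b=b'$, and equals $(M-2)/(M-1)\le1$ otherwise. Taking $x,x'$ independently from $\mu_\xi$ and using property 2 of Lemma 1, we get
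$$\mathbb E_G\beta^2\le\mathbb E\prod_{j\notin J}\big(1+\mathbb 1[x_j=x'_j]\big)=\sum_{K\subseteq[N]\setminus J}\Pr[x_K=x'_K]\le(1+M^{-1/2})^N\le1+\frac{2N}{\sqrt M}.$$
Hence $\mathbb E_G|\beta-1|\le(2N/\sqrt M)^{1/2}\le t^{-4}$.

Replacing $\beta$ by 1 in (2) defines another probability law, with the same marginal on $(\theta,Z,\xi)$. The rows inside and outside $J$ are independent under $\Pr[g]$, so the two laws have total variation distance $\tau\le t^{-4}$. In the new law, $G$ is generated from $(\xi,Z_J)$ alone. Thus, in that law,
$$I(\theta;\xi,G)\le I(\theta;\xi,Z_J)=I(\theta;Z_J\mid J).$$

Couple the two laws so that they agree outside an event $E$ of probability $\tau$. Under either law, $H(\theta\mid\xi,G)$ is at least $(1-\tau)H(\theta\mid\xi,G,\neg E)$, and exceeds this common value by at most $\tau t+h_2(\tau)$. Using $h_2(\tau)\le2\sqrt\tau$, the two mutual informations differ by at most
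$$t^{-3}+2t^{-2}\le\frac1{2t}.$$
Finally, $I(\theta;\sigma\mid G)\le I(\theta;\xi,G)$ in the original law. ∎

### C.3 Proof of Theorem 1

Let $M$ be the largest power of two not exceeding $\sqrt s$. For large $t_0$,
$$M\ge t^{20},\qquad\log M\ge\tfrac25\log s,\qquad NM/s\le\tfrac1{2t}.$$

A *pool* is an $N\times M$ array of $n$-bit strings. For $b\in\{0,1\}^{N\times M}$, a random pool *of type $b$* has independent entries $V_{j,a}\sim Q_{b_{j,a}}$. Let $V^0$ be a pool of the all-zero type, independent of $(\theta,W,Z,G)$.

Fixing all entries but one in an entropy test of a pool gives an entropy test of that entry. Changing the entries one at a time therefore yields:

> **(∗)** Changing the type of a random pool changes the expectation of any entropy test of size $s$ by at most $NM/s\le1/(2t)$.

**Two entropy tests.** Fix a table $g$ and a pool $v$. Sample $(\theta,W,Z)$, choose pointers $X$ according to (1), and set $\sigma=\mathcal A(W,v(X))$. Define
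$$\Phi_g(v)=I(\theta;\sigma\mid W)=H(\theta,W)+H(\sigma,W)-H(W)-H(\theta,\sigma,W).$$

Next fix $w$ and $v$. Take $X$ uniform on $[M]^N$, set $\sigma=\mathcal A(w,v(X))$, and define
$$\Psi_w(v)=I(\sigma;X)=H(\sigma)+H(X)-H(\sigma,X).$$

Both experiments are sampled exactly by circuits of size $O(t+NMn)=O(tM)$ with input $v$. Each row needs one multiplexer, and the choices have exact uniform samplers because $M$ and $M/2$ are powers of two. Entropies add over independent runs. So $\Phi_g$ and $\Psi_w$ are entropy tests of size $O(tM)\le s$.

**Step 1: removing the hidden bits from the pool.** Draw a random table $G$ and a pool $V$ of type $G$, independently of $(\theta,W,Z)$. Choose pointers according to (1). Given $(\theta,W,Z)$, the selected entries $V(X)$ are independent with laws $Q_{Z_j}$. Hence $(\theta,W,\sigma)$ has the law in the theorem.

Since $(G,V)$ is independent of $(\theta,W)$,
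$$I(\theta;\sigma\mid W)\le I(\theta;\sigma\mid W,G,V)=\mathbb E\,\Phi_G(V)\le\mathbb E\,\Phi_G(V^0)+\frac1{2t}.\tag{3}$$
The last inequality is (∗), applied for each value of $G$.

**Step 2: bounding the information about the pointers.** Given $(W,Z)$, draw a pool $V'$ whose entire $j$-th row has type $Z_j$. Take $X$ uniform and independent. Again $U=V'(X)$ has the law in the theorem. Given $W$, the output depends on $(X,V')$ only through $U$. Therefore
$$\mathbb E\,\Psi_W(V')=I(\sigma;X\mid W,Z,V')\le I(\sigma;X,V'\mid W,Z)=I(\sigma;U\mid W,Z)=\Lambda .$$
Applying (∗) for each value of $(W,Z)$ gives
$$\mathbb E\,\Psi_W(V^0)\le\Lambda+\frac1{2t}.\tag{4}$$

**Step 3: extracting the subsample.** Condition on $W=w$ and $V^0=v$. The table $G$ remains random and independent of $(\theta,Z)$, and $x\mapsto\mathcal A(w,v(x))$ is a fixed randomized map. Apply Lemma 2 and average over $(w,v)$. The resulting set $J$ is independent of $(\theta,Z)$ given $W$. By (4),
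$$\mathbb E|J|\le\frac{2\big(\Lambda+\frac1{2t}+\log e\big)}{\log M}\le\frac{5(\Lambda+2)}{\log s}.$$
Lemma 2 also gives
$$\mathbb E\,\Phi_G(V^0)\le I(\theta;Z_J\mid W,J)+\frac1{2t}.$$
Together with (3), this proves the theorem. ∎

## Appendix D. Proofs of the theorems concerning identification

### D.1 Lower bounds

We may assume that $d$ is a power of two, by using only the first $2^{\lfloor\log d\rfloor}$ indices. For Theorem 3, set $d=1$. Let $(Q_0,Q_1)$ be the hard pair for $f$.

In each case we choose an input distribution and a subfamily of concepts indexed by a uniform $\theta\in\{0,1\}^d$, with two properties:

(i) Concepts at distance at most $2\epsilon$ have indices at Hamming distance at most $d/10$.

(ii) The examples satisfy the conditions of Corollary 1 with some $\kappa\le1$, and $(\theta,W,Z)$ is exactly samplable in size $\mathrm{poly}(t)$.

**These properties suffice.** Let $\hat\theta$ index a concept of the subfamily nearest to $h_\sigma$. With probability at least $2/3$, this concept is within $2\epsilon$ of the target. By (i), the expected Hamming distance between $\hat\theta$ and $\theta$ is at most
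$$\tfrac23\cdot\tfrac d{10}+\tfrac d3=0.4\,d.$$
Fano's inequality for each coordinate and concavity of $h_2$ give
$$I(\theta;\sigma)\ge d\,(1-h_2(0.4))\ge d/35 .$$

Apply Corollary 1 with size parameter $t^{C/50}$. For large $C$, this exceeds $t$, $t_0$, 70 and the size of the sampler. We obtain $\Lambda+2\ge d\log s/(350\kappa)$. For large $C$ the right side is at least 4, so
$$\Lambda\ge\frac{d\log s}{700\,\kappa}.$$

The training set is $T=(W,U)$, and it determines $Z$. Also, $(U,\sigma)$ is independent of $\theta$ given $(W,Z)$. Hence
$$\mathrm{mem}\ge I(\sigma;T\mid\theta)\ge I(\sigma;U\mid\theta,W,Z)=\Lambda .$$

It remains to give the three constructions. All probabilities defining $(\theta,W,Z)$ below are dyadic, and the learner reads at most $t$ examples, so the sampling requirement holds.

**Theorem 2.** Let $p\in[20\epsilon,40\epsilon)$ be a power of two, and take $\alpha=\theta$. Independently draw a uniform index $i$, a uniform bit $a$, and $b\sim\mathrm{Bernoulli}(p)$. Then draw $u\sim Q_a$ and $v\sim Q_b$.

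Indices at Hamming distance $r$ give concepts at distance $pr/d$, which proves (i).

The label is $y=a\oplus\theta_ib$. The public part $w=(i,y)$ is uniform for every $\theta$, and the hidden part is $z=(a,b)$. Given $(\theta,w)$, we have $b\sim\mathrm{Bernoulli}(p)$ and $a=y\oplus\theta_ib$. Let $R_w$ draw $b$ in the same way, set $a=y$ if $b=0$, and draw $a$ uniformly if $b=1$. The divergence is exactly $p$, so $\kappa=p<40\epsilon$.

**Theorem 3.** Choose $j$ with $2^{-j}\in(2\epsilon,4\epsilon]$. The bounds on $\epsilon$ ensure $1\le j\le n$. Set $\alpha_j=\theta$ and all other coordinates to zero. The two concepts are at distance $2^{-j}>2\epsilon$, which proves (i).

A uniform input is obtained by drawing uniform bits $z=(z_0,\dots,z_n)$ and then $u_k\sim Q_{z_k}$. The public part $w=y$ is uniform. Given $(\theta,y)$, the bits $z_1,\dots,z_n$ are uniform and $z_0=y\oplus\theta\,\mathbb 1[j(x)=j]$. Let $R_y$ be the same law, except that $z_0$ is uniform when $j(x)=j$. Then $\kappa=2^{-j}\le4\epsilon$.

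**Theorem 4.** Let $\gamma\in[4\epsilon,8\epsilon)$ be a power of two, and take $\alpha_i=\gamma(-1)^{\theta_i}$. Draw $i$ and a bit $z$ uniformly, and then $u\sim Q_z$. This input distribution is uniform when $f$ is uniformly hard.

Indices at Hamming distance $r$ give squared distance $4\gamma^2r/d$. Distance at most $2\epsilon$ therefore forces $r\le d/16$, which proves (i).

The public part $w=(i,y)$ is uniform. Given $(\theta,w)$, the sign $(-1)^z$ has mean $y\alpha_i$. With $R_w$ uniform, the divergence is at most $\log(1+\gamma^2)\le2\gamma^2$. So we may take $\kappa=128\epsilon^2$. ∎

### D.2 Upper bounds

Each quantum learner first evaluates $f$ on all the strings in its training set. Amplification makes the total error probability at most $1/100$. Each classical learner outputs the training set used by the quantum learner, and the decoder applies the same rule with exact values of $f$.

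**Theorem 2.** Use $m=\lceil(d+3)/\epsilon\rceil$ examples. If some example has index $i$ and $f(v)=1$, set $\hat\alpha_i=y\oplus f(u)$. Otherwise set $\hat\alpha_i=0$. The resulting concept is consistent with the data. The probability that any concept with error above $\epsilon$ is consistent is at most $2^de^{-\epsilon m}\le e^{-3}$.

**Theorem 3.** Let $k=\lceil\log(1/\epsilon)\rceil$, and use $m=3\cdot2^k$ examples. Every value $1,\dots,k$ occurs as $j(x)$, except with probability at most $\sum_{j=1}^ke^{-m2^{-j}}<0.1$. These examples reveal $\alpha_1,\dots,\alpha_k$. Output those bits. Setting the remaining coordinates to zero causes error at most $2^{-k}\le\epsilon$.

**Theorem 4.** Use $m=\lceil32d/\epsilon^2\rceil$ examples. Let $\hat\alpha_i$ be the mean of $y(-1)^{f(u)}$ over the $m_i$ examples with index $i$, or zero if there are none. Given $m_i$, its mean squared error is at most $2/(m_i+1)$.

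If index $i$ has probability $p_i>0$, then $\mathbb E[1/(m_i+1)]\le1/((m+1)p_i)$. The expected squared $L^2$ error is therefore at most $2d/(m+1)\le\epsilon^2/16$. By Markov's inequality, the error is at most $\epsilon/2$ with probability at least $3/4$. Rounding each coordinate to a multiple of $\epsilon$ adds at most $\epsilon/2$, and leaves $O(d\log(1/\epsilon))$ bits. ∎

## Appendix E. Discussion on the hardness assumption

A function can be hard to evaluate and still allow short classical hypotheses. Let $P$ be an $n$-bit product of two distinct primes, both congruent to 3 modulo 4. On the units of Jacobi symbol $+1$, let $f$ be 0 on the squares and 1 elsewhere. This function is quantumly easy. Evaluating it classically, given only $P$, is the quadratic residuosity problem.

**Proposition 2.** For this $f$, an efficient classical learner that knows only $P$ $\epsilon$-identifies $\mathcal F_d$ under every distribution with $\ell=O(nd\log(2d))$, independently of $\epsilon$.

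*Proof.* The function $f$ is a homomorphism to $\mathbb Z_2$ with $f(-1)=1$. Take $\lceil(d+3)/\epsilon\rceil$ examples. For each $i$, choose $\lceil\log(10d)\rceil$ independent uniform subsets of the examples with index $i$. For each subset, output
$$u^*=\prod(-1)^yu\bmod P,\qquad v^*=\prod v\bmod P .$$
These satisfy $f(u^*)=\alpha_if(v^*)$.

If some example with index $i$ has $f(v)=1$, then each subset has $f(v^*)=1$ with probability $1/2$. With probability at least $9/10$, the output therefore determines the hypothesis $\hat\alpha$ of Appendix D.2. The total failure probability is at most $1/10+e^{-3}<1/3$. ∎

Quadratic residuosity lies in $\mathsf{SZK}$, so this is consistent with Theorem 2. Under the quadratic residuosity assumption, it shows that hardness of evaluation alone does not force a classical learner to store its data.
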